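# The Burn-In Time of Untuned Viscosity Projection Algorithms: An Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity projection algorithm for Lipschitz pseudocontractions converges with parameters that do not depend on the Lipschitz constant $L$. We determine the cost of this independence when the parameters are fixed in advance and the domain may be unbounded. Let $0<r<1/2$ and let $G\ge0$ be nondecreasing. Some choice of parameters guarantees a residual $O(n^{-r})$, uniformly in $L$, at all steps $n\gtrsim L^{4/(1-2r)}e^{-G(\log L)}$ if and only if
$$\int_1^\infty G(u)u^{-1-\theta}\,du<\infty,\qquad \theta=\frac{\log 2}{\log(2/(1-2r))}.$$
The lower bound already holds for linear maps of the plane. No single choice of parameters gives the rate $O(n^{-1/2})$ for all such maps.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We work with two kinds of maps:

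(i) an $L$-Lipschitz pseudocontraction $T:C\to C$, where $L\ge1$, so that $\|Tx-Ty\|\le L\|x-y\|$ and $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$;

(ii) a $\kappa$-contraction $\varrho:C\to H$, where $0\le\kappa<1$.

Pan, Kang and Kwun [1] studied the iteration
$$x_{n+1}=\operatorname{proj}_C\big[\xi_n\varrho(x_n)+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\big],\qquad n\ge1,\tag{1}$$
with $x_1\in C$ and parameters in $[0,1]$. Their main result reads as follows.

**Theorem 1** (see [1]). *Assume that $\operatorname{Fix}(T)\ne\emptyset$ and that*

(C1) *$\xi_n\to0$ and $\sum\xi_n=\infty$;*

(C2) *$\xi_n/\eta_n\to0$ and $\eta_n^2/\xi_n\to0$;*

(C3) *$(\xi_n\eta_{n-1}-\xi_{n-1}\eta_n)/(\xi_n^2\eta_{n-1})\to0$.*

*Then $x_n$ converges strongly to the point $x^*=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(x^*)$.*

These conditions do not involve $L$, so one choice of parameters serves every $T$. The proof in [1] waits for an index depending on $L$ and absorbs all earlier iterates into an unspecified constant. We ask how long the algorithm really has to wait.

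For constant $\varrho$, the method goes back to Bruck [2] and Bakushinskii and Polyak [3]. Chidume and Zegeye [4] treated Lipschitz pseudocontractions, and Körnlein and Kohlenbach [5] extracted explicit residual rates. In optimization the method is called anchored gradient descent. Ryu, Yuan and Yin [6] obtained the residual rate $O(n^{-r})$, for each $r<1/2$, with parameters independent of $L$.

With parameters tuned to $L$, Surina et al. [7] obtained $O(L/\sqrt n)$ for unconstrained saddle problems, and Cai and Zheng [8] extended this to monotone inclusions in $\mathbb R^d$. The tuned bound is $O(n^{-r})$, uniformly in $L$, from $n\asymp L^{2/(1-2r)}$ onward. For stochastic gradient descent, large transients caused by untuned polynomial step sizes are well known [9, 10]. We know of no published lower bound on the transient of (1) that covers all parameter sequences.

**Definition 2.** A *schedule* is a pair of sequences $\xi_n\in[0,1]$, $\eta_n\in(0,1]$ fixed in advance. It has *rate $\varepsilon_n$ with burn-in $N(L)$* if for each $\kappa$ there is a constant $K$ such that
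$$\|x_n-Tx_n\|\le K\varepsilon_nD\quad\text{for all }n\ge KN(L),\qquad D:=\|x_1-p\|+\|\varrho(p)-p\|,\tag{2}$$
for all $H,C,L,T,\varrho,x_1$ as above and all $p\in\operatorname{Fix}(T)$.

For $0<r<1/2$ and a nondecreasing $G:[0,\infty)\to[0,\infty)$, put
$$\lambda=\frac2{1-2r}>2,\qquad\theta=\frac{\log2}{\log\lambda}\in(0,1),\qquad N_G(L)=L^{2\lambda}e^{-G(\log L)}.$$
We prove that some schedule has rate $n^{-r}$ with burn-in $N_G$ exactly when
$$\int_1^\infty\frac{G(u)}{u^{1+\theta}}\,du<\infty.\tag{3}$$
Thus not knowing $L$ squares the tuned time $L^\lambda$, up to a subpolynomial saving described by (3). For example, the rate $n^{-1/4}$ is attainable with burn-in $L^8\exp(-(\log L)^b)$, $b>0$, if and only if $b<1/2$.

Our schedules satisfy (C1)–(C3), while the lower bound assumes none of these conditions. We also show that the rate $n^{-1/2}$ is unattainable, and we find the critical exponent of the stretched exponential burn-in for the rates $n^{-1/2}(\log n)^\beta$, $\beta>1/2$. The lower bounds do not cover adaptive parameters or guarantees required only at selected steps.

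## 2. Preliminaries

Write $A=I-T$, $F=I-\varrho$, $\mu=1-\kappa$ and $\ell=L+3$. Then $A$ is monotone and $(L+1)$-Lipschitz, while $F$ is $\mu$-strongly monotone and $2$-Lipschitz.

A vector $c$ is *normal at* $x\in C$ if $\langle c,y-x\rangle\le0$ for all $y\in C$. This is equivalent to $x=\operatorname{proj}_C(x+c)$. Unless stated otherwise, implied constants do not depend on $n$, on $L$, or on the frequency $\omega$ introduced below.

**Lemma 3.** *Let $p\in\operatorname{Fix}(T)$, let $c$ be normal at $x\in C$, let $\gamma>0$, and put $w=Ax+\gamma Fx+c$. Then*
$$\|Fx\|\le\frac3\mu\Big(\frac{\|w\|}\gamma+\|Fp\|\Big),\qquad\|Ax\|\le\|w\|+\gamma\|Fx\|.$$

*Proof.* Since $\langle Ax+c,x-p\rangle\ge0$, we have $\langle w/\gamma-Fp,x-p\rangle\ge\mu\|x-p\|^2$. The first inequality now follows from $\|Fx\|\le\|Fp\|+2\|x-p\|$. Since $Tx\in C$, we have $\langle c,Ax\rangle\ge0$. Hence $\|Ax\|\le\|Ax+c\|$, which gives the second. ∎

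For the lower bounds, let $C=H$ be the complex plane, viewed as $\mathbb R^2$, and let
$$T_\omega x=(1-i\omega)x,\qquad\omega\ge1.$$
This is a $\sqrt{1+\omega^2}$-Lipschitz pseudocontraction with fixed point $0$, and $|x-T_\omega x|=\omega|x|$.

Fix any contraction $\varrho$ of the plane with $\varrho(0)\ne0$, and any $x_1\ne0$. After rotating and scaling, we may assume $\varrho(0)=1$, so that $|\varrho(x)|\le1+|x|$. Then (1) becomes
$$x_{n+1}=(1-\xi_n-i\omega\eta_n)x_n+\xi_n\varrho(x_n).\tag{4}$$
Denote this orbit by $x_n(\omega)$. Fix any $R\ge1$ and define the *return time*
$$\tau(\omega)=\inf\{n\ge2:|x_n(\omega)|\le R\}.$$
By (4), $|x_{n+1}|\ge(\omega\eta_n-1)|x_n|-1$. By induction, $|x_n(\omega)|\to\infty$ as $\omega\to\infty$ for each $n\ge2$. Therefore $\tau(\omega)\to\infty$.

If a schedule has a bounded rate $\varepsilon_n$ with burn-in $N$, then (2) gives
$$|x_n(1)|=O(\varepsilon_n),\qquad\tau(\omega)\le2+KN\big(\sqrt{1+\omega^2}\big)\quad\text{for large }\omega.\tag{5}$$

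Given $\varepsilon_n$, set
$$S(n)=\sum_{k<n}\eta_k\varepsilon_k,\qquad\Psi_\omega(n)=\sum_{k<n}\min\{1,\omega^2\eta_k^2\}.$$
The next lemma says that a good rate on one problem limits the total damping available on all problems.

**Lemma 4.** *Let $\varepsilon_n>0$ tend to zero and suppose $|x_n(1)|=O(\varepsilon_n)$. Then $\xi_n\to0$, and there is $K_0$ such that $\sum_{k<n}\xi_k\le K_0S(n)$ for all $n\ge2$.*

*Proof.* For $\omega=1$, equation (4) reads
$$\xi_k(\varrho(x_k)-x_k)=x_{k+1}-x_k+i\eta_kx_k.$$
Here $\varrho(x_k)-x_k\to1$ and the right side tends to zero, so $\xi_k\to0$. Take real parts and sum from an index beyond which $\operatorname{Re}(\varrho(x_k)-x_k)\ge1/2$. This gives $\sum_{k<n}\xi_k=O(1+S(n))$. Finally, $S(n)\ge\eta_1\varepsilon_1>0$. ∎

## 3. Main Results

We begin with a residual estimate. Its one-step argument, which tracks the normal vectors produced by the projection, is adapted from [7, 8] and from Cai, Oikonomou and Zheng [11]. Put
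$$\gamma_n=\frac{\xi_n}{\eta_n},\qquad\delta_n=\frac{\gamma_n}{\gamma_{n+1}}-1,\qquad\Phi(m)=\sum_{k<m}\log(1+\ell^2\eta_k^2).$$
The quotient in (C3) equals $-\delta_{n-1}/\xi_n$.

**Proposition 5.** *Let $p\in\operatorname{Fix}(T)$ and let $\gamma_k\in(0,1]$ be nonincreasing. Suppose that $1\le m<n$ and*
$$\ell^2\eta_k^2\le\mu\xi_k,\qquad16\delta_k\le\mu^2\xi_k\qquad(m\le k<n),\tag{6}$$
$$\mu\sum_{k=m}^{n-1}\xi_k\ge2\Phi(m)+4\log(2\ell)+\frac{16}\mu\log\frac1{\gamma_m}.\tag{7}$$
*Then $\|x_n-Tx_n\|\le11\gamma_nD/\mu$.*

*Proof.* The map $B_k=A+\gamma_kF$ is $\mu\gamma_k$-strongly monotone and $\ell$-Lipschitz, and $x_{k+1}=\operatorname{proj}_C(x_k-\eta_kB_kx_k)$. Define
$$v_k=\frac{x_k-x_{k+1}}{\eta_k},\qquad c_1=0,\qquad c_{k+1}=v_k-B_kx_k,\qquad w_k=B_kx_k+c_k.$$
Each $c_k$ is normal at $x_k$. Hence $x_k=\operatorname{proj}_C(x_k+\eta_kc_k)$, and nonexpansiveness of the projection gives $\|v_k\|\le\|w_k\|$.

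Consider $w'=B_kx_{k+1}+c_{k+1}=v_k+B_kx_{k+1}-B_kx_k$. Expanding its squared norm yields
$$\|w'\|\le q_k\|w_k\|,\qquad q_k=(1-2\mu\xi_k+\ell^2\eta_k^2)^{1/2}.$$
Set $e_k=\|w_k\|/\gamma_k$ and $d_k=4\delta_k/\mu$. Lemma 3, applied to $w'$, gives $\|Fx_{k+1}\|\le3(q_ke_k+D)/\mu$. Since $w_{k+1}=w'-(\gamma_k-\gamma_{k+1})Fx_{k+1}$, we obtain
$$e_{k+1}\le(1+d_k)q_ke_k+d_kD.\tag{8}$$

For $k<m$, we use (8) in the form
$$e_{k+1}+D\le(1+\delta_k)^{4/\mu}(1+\ell^2\eta_k^2)^{1/2}(e_k+D).$$
As $e_1+D\le2\ell D/\gamma_1$, it follows that $e_m\le2\ell D\gamma_m^{-4/\mu}e^{\Phi(m)/2}$.

For $m\le k<n$, condition (6) gives $q_k\le1-\mu\xi_k/2$ and $d_k\le\mu\xi_k/4$. Thus
$$e_{k+1}\le\Big(1-\frac{\mu\xi_k}4\Big)e_k+\frac{\mu\xi_k}4D.$$
Together with (7), this implies
$$e_n\le D+e_m\exp\Big(-\frac\mu4\sum_{k=m}^{n-1}\xi_k\Big)\le2D.$$
Lemma 3 now gives $\|Ax_n\|\le\gamma_n(2D+9D/\mu)$. ∎

**Algorithm 6.** Let $0<r<1/2$ and let $G$ satisfy (3). Put
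$$g(u)=G(u)+u^{\theta^2},\qquad h(u)=\int_1^\infty g(uv)v^{-1-\theta}\,dv.$$
Run (1) with
$$\eta_n=n^{-1/2}e^{-h(\log n)},\qquad\xi_n=n^{-r}\eta_n.\tag{9}$$

**Theorem 7.** *Under (3), the schedule (9) satisfies (C1)–(C3) and has rate $n^{-r}$ with burn-in $N_G$.*

*Proof.* The function $h$ is finite and nondecreasing, and $h\ge g$. For $u>0$ we have
$$h(u)=u^\theta\int_u^\infty g(v)v^{-1-\theta}\,dv.$$
Hence $h(u)/u^\theta$ and $h(u)/u$ are nonincreasing, and $G(u)\le h(u)=O(u^\theta)$ as $u\to\infty$. Since $\lambda^\theta=2$,
$$2h(u)-h(\lambda u)=2u^\theta\int_u^{\lambda u}g(v)v^{-1-\theta}\,dv\ge g(u).\tag{10}$$
Moreover, $\gamma_n=n^{-r}$, $\delta_n\le1/n$, and
$$n\xi_n=n^{1/\lambda}e^{-h(\log n)},\qquad\xi_n/\eta_n^2=n^{1/\lambda}e^{h(\log n)}.$$
Conditions (C1)–(C3) follow.

Now let $L$ be large, let $n\ge N_G(L)$, and put $m=\lceil n/2\rceil$ and $u=2\log\ell$. For $k\ge m$,
$$\log k\ge\lambda u-G(u)-O(1)\ge u.\tag{11}$$
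Therefore
$$\xi_k/\eta_k^2\ge\exp\big(u-G(u)/\lambda+h(u)-O(1)\big)\ge\ell^2\exp\big(u^{\theta^2}-O(1)\big).$$
Also $\delta_k/\xi_k\to0$. So (6) holds for large $L$.

To check (7), put $k_0=e^{u-2h(u)}\ge1$. For $k>k_0$,
$$h(\log k)\ge h(u-2h(u))\ge h(u)-2h(u)^2/u,$$
and hence $\ell^2\eta_k^2\le k^{-1}k_0e^{4h(u)^2/u}$. Splitting the sum at $k_0$ gives
$$\Phi(m)\le k_0\log(1+e^u)+(1+\log n)k_0e^{4h(u)^2/u}.$$
We have $h(u)^2/u=O(u^{2\theta-1})$ and $2\theta-1<\theta^2$. Consequently the right side of (7) is at most
$$k_0(\log n)\exp\big(o(u^{\theta^2})\big),\tag{12}$$
uniformly in $n\ge N_G(L)$ as $L\to\infty$.

The left side of (7) is at least $\mu n\xi_n/3$. Write $z=\log n$ and $Q=u-h(\lambda u)$, so that $Q\ge1$ for large $L$. If $z\le\lambda u$, then (11) gives
$$z/\lambda-h(z)-\log z\ge Q-G(u)/\lambda-O(\log u).$$
If $z=t\lambda u$ with $t>1$, then $h(z)\le th(\lambda u)$, so
$$z/\lambda-h(z)-\log z\ge tQ-\log t-\log(\lambda u)\ge Q-\log(\lambda u).$$
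In both cases, (10) yields
$$n\xi_n\ge k_0(\log n)\exp\big(u^{\theta^2}-O(\log u)\big).$$
Comparison with (12) proves (7) for all $L\ge L_0$, where $L_0$ may depend on $\kappa$.

Proposition 5 gives (2) for these $L$. If $L<L_0$, regard $T$ as $L_0$-Lipschitz and enlarge $K$. This is possible because $N_G$ is bounded below by a positive constant on $[1,L_0]$. ∎

We turn to lower bounds for arbitrary schedules. The idea is that the small steps which provide damping at one frequency cause growth at a higher frequency.

**Proposition 8.** *Let $\varepsilon_n>0$ be nonincreasing and tend to zero. Suppose that $|x_n(1)|=O(\varepsilon_n)$ and that $\tau(\omega)<\infty$ for all large $\omega$. Then there are a constant $K_1$ and numbers $S_\omega\to\infty$ such that, for all large $\omega$:*

(a) *$S_\omega\le4K_1\omega^{-2}\sum_{j<\tau(\omega)}\varepsilon_j^2$;*

(b) *there are a set $J\subset\{1,\dots,\tau(\omega)-1\}$ and numbers $0<t_j<1/\omega$, $j\in J$, with*
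$$\sum_{j\in J}t_j\varepsilon_j\ge\frac{S_\omega}2,\qquad j\omega^2t_j^2\le K_1S_\omega,\qquad j\le K_1S_{1/t_j}.$$

*Proof.* By Lemma 4, choose $m\ge2$ such that $\xi_k\le1/6$ for $k\ge m$. Let $\omega$ be so large that $\tau=\tau(\omega)>m$, and put $b_k=(1+\omega^2\eta_k^2)^{1/2}$.

For $m\le k<\tau$ we have $|x_k|>1$, so $|\varrho(x_k)|\le2|x_k|$. By (4),
$$|x_{k+1}|\ge\big((1-\xi_k)b_k-2\xi_k\big)|x_k|\ge(1-3\xi_k)b_k|x_k|\ge e^{-6\xi_k}b_k|x_k|.$$
Since $|x_\tau|<|x_m|$, this gives $\sum_{m\le k<\tau}\log b_k\le6\sum_{k<\tau}\xi_k$. Using $\min\{1,\omega^2\eta_k^2\}\le4\log b_k$ and Lemma 4, we obtain a constant $K_1$ with
$$\Psi_\omega(\tau)\le m+24\sum_{k<\tau}\xi_k\le K_1S(\tau).\tag{13}$$

As $S(n)=o(n)$, choose $n_*$ such that $K_1S(n)<n-1$ for all $n\ge n_*$. Let $n_\omega$ be the least $n\ge n_*$ with $\Psi_\omega(n)\le K_1S(n)$, and set $S_\omega=S(n_\omega)$. By (13), $n_\omega\le\tau(\omega)$ for large $\omega$.

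The index $n_\omega$ is nondecreasing in $\omega$, because $\Psi_\omega(n)$ is. For fixed $n$ and large $\omega$ we have $\Psi_\omega(n)=n-1$. It follows that $n_\omega\to\infty$ and $\Psi_\omega(n_\omega)\to\infty$. Hence $S_\omega\to\infty$.

Arrange the steps $\eta_k$, $k<n_\omega$, as $t_1\ge t_2\ge\cdots$, and let $J=\{j:t_j<1/\omega\}$. The rearrangement inequality gives $S_\omega\le\sum_jt_j\varepsilon_j$. At most $\Psi_\omega(n_\omega)\le K_1S_\omega$ indices lie outside $J$. They contribute at most $\sum_{j\le K_1S_\omega}\varepsilon_j=o(S_\omega)$ to this sum. This proves the first inequality in (b).

For $j\in J$, at least $j$ of the steps are $\ge t_j$. Thus $j\omega^2t_j^2\le\Psi_\omega(n_\omega)\le K_1S_\omega$. With $\omega'=1/t_j>\omega$, we also get
$$j\le\Psi_{\omega'}(n_\omega)\le\Psi_{\omega'}(n_{\omega'})\le K_1S_{\omega'}.$$

Finally, $\sum_{j\in J}t_j^2\le K_1S_\omega/\omega^2$. Applying the Cauchy–Schwarz inequality to the first inequality in (b) proves (a). ∎

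**Theorem 9.** *Let $0<r<1/2$ and let $G\ge0$ be nondecreasing and violate (3). Take any schedule, any contraction $\varrho$ of the plane with $\varrho(0)\ne0$, and any $x_1\ne0$. If $|x_n(1)|=O(n^{-r})$, then*
$$\limsup_{\omega\to\infty}\frac{\tau(\omega)}{N_G(\omega)}=\infty.$$

*Proof.* Suppose that $\tau(\omega)=O(N_G(\omega))$, and apply Proposition 8 with $\varepsilon_n=n^{-r}$. For large $\omega$, put
$$u=\log\omega,\qquad s=\log S_\omega\ge0,\qquad\sigma=2u-s,\qquad y=2u+s.$$
We have $\log\tau(\omega)\le2\lambda u-G(u)+O(1)$ and $1-2r=2/\lambda$. Part (a) therefore gives $s\le2u+O(1)$, that is,
$$\sigma\ge-O(1),\qquad2u\le y\le4u+O(1).\tag{14}$$

Since $\sum_{j<\tau(\omega)}1/j=O(u)$, part (b) provides $j\in J$ with $t_jj^{1-r}\ge cS_\omega/u$, where $c>0$ is a constant. Put $\omega'=1/t_j$ and $z=\log j$, and mark the quantities belonging to $\omega'$ by primes. The choice of $j$, the last two inequalities in (b), and the bound $j<\tau(\omega)$ give
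$$u'+s\le(1-r)z+O(\log u),\tag{15}$$
$$\sigma\le2u'-z+O(1),\tag{16}$$
$$z\le s'+O(1),\tag{17}$$
$$z\le2\lambda u-G(u)+O(1).\tag{18}$$
In particular, $u<u'\le3\lambda u$ for large $u$.

Doubling (15) yields
$$2u'-z\le\frac2\lambda z-2s+O(\log u).\tag{19}$$
By (17), $\sigma'\le2u'-z+O(1)$. Combining this with (19) and (18), we find
$$\sigma'\le2\sigma-\frac2\lambda G(u)+O(\log u).\tag{20}$$

Next, (16) and (19) give $y=\sigma+2s\le2z/\lambda+O(\log u)$. By (14) at $\omega'$ and (17), we also have $y'=\sigma'+2s'\ge2z-O(1)$. Hence
$$y'\ge\lambda y-O(\log u).\tag{21}$$

Iterate the passage $\omega\mapsto\omega'$ from a large $\omega_0$, and index the resulting quantities by $k$. Then $\log u_k\le\log u_0+k\log(3\lambda)$. Dividing (21) by $\lambda^{k+1}$ and summing gives
$$\lambda^{-k}y_k\ge y_0-O(\log u_0)\ge u_0.$$
By (14), $u_k\ge\lambda^k$ for all $k$, provided $u_0$ is large enough.

Now divide (20) by $2^{k+1}$ and sum. The errors are summable, and $\sigma_k$ is bounded below. Therefore
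$$\sum_k2^{-k}G(\lambda^k)\le\sum_k2^{-k}G(u_k)<\infty.$$
Since $\lambda^\theta=2$,
$$\int_{\lambda^{k-1}}^{\lambda^k}G(u)u^{-1-\theta}\,du\le\theta^{-1}2^{-k}G(\lambda^k).$$
Thus (3) holds, a contradiction. ∎

**Corollary 10.** *Let $0<r<1/2$ and let $G\ge0$ be nondecreasing. Some schedule has rate $n^{-r}$ with burn-in $N_G$ if and only if (3) holds. In particular, for $b>0$, the burn-in*
$$L^{4/(1-2r)}\exp\big(-(\log L)^b\big)$$
*is attainable at this rate if and only if $b<\theta$.*

*Proof.* Sufficiency is Theorem 7. Conversely, $N_G(\sqrt{1+\omega^2})\le2^{2\lambda}N_G(\omega)$. So (5) and $\tau(\omega)\to\infty$ give $\tau(\omega)=O(N_G(\omega))$, and Theorem 9 forces (3). ∎

We finish with the endpoint $r=1/2$.

**Theorem 11.** (i) *For every schedule and every contraction $\varrho$ of the plane with $\varrho(0)\ne0$, there are $\omega$ and $x_1$ such that*
$$\limsup_{n\to\infty}\sqrt n\,|x_n-T_\omega x_n|=\infty.$$

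(ii) *Let $\beta>1/2$ and $a>0$. If $a>4/(2\beta+1)$, a schedule satisfying (C1)–(C3) has rate $n^{-1/2}(\log n)^\beta$ with burn-in $\exp(L^a)$. If $a<4/(2\beta+1)$, no schedule has this rate with this burn-in.*

*Proof.* (i) Suppose that every orbit of (4) is $O(n^{-1/2})$, with a constant that may depend on the orbit. Apply Lemma 4 with $\varepsilon_n=n^{-1/2}$. Choose $m$ with $\xi_k\le1/6$ for $k\ge m$. Then fix $\omega>24K_0$ such that $\omega\eta_k>1$ for $k<m$.

The difference $\Delta_k$ of two orbits with distinct starting points satisfies
$$|\Delta_{k+1}|\ge\big(|1-\xi_k-i\omega\eta_k|-\xi_k\big)|\Delta_k|.$$
Hence $\Delta_m\ne0$, and $|\Delta_{k+1}|\ge e^{-6\xi_k}b_k|\Delta_k|$ for $k\ge m$, with $b_k$ as above. Since $\Delta_n=O(n^{-1/2})$, taking logarithms gives
$$X_n:=\Psi_\omega(n)+1+\log n\le24K_0S(n)+M,$$
where $M$ is independent of $n$.

Split $S(n)$ according to whether $\eta_k<1/\omega$. Use Cauchy–Schwarz for these steps, and note that there are at most $\Psi_\omega(n)$ others. We obtain
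$$S(n)\le\omega^{-1}\sqrt{\Psi_\omega(n)(1+\log n)}+2\sqrt{\Psi_\omega(n)}\le X_n/\omega+2\sqrt{X_n}.$$
The last two displays are incompatible, since $X_n\to\infty$ and $\omega>24K_0$.

(ii) Write $\bar n=n+n_0$, where $n_0\ge2$ is so large that $\varepsilon_n=\bar n^{-1/2}(\log\bar n)^\beta$ is decreasing and at most $1$. Take
$$\eta_n=(\bar n\log\bar n)^{-1/2},\qquad\xi_n=\varepsilon_n\eta_n=(\log\bar n)^{\beta-1/2}/\bar n.$$
Then $\delta_n\le1/n$ and $n\xi_n\to\infty$, and (C1)–(C3) hold.

Let $n\ge\exp(L^a)$ and $m=\lceil\sqrt n\,\rceil$. We have $\ell^2\le16(\log n)^{2/a}$, while $\xi_k/\eta_k^2\ge(\frac12\log n)^{\beta+1/2}$ for $k\ge m$. The left side of (7) has order $(\log n)^{\beta+1/2}$, and its right side is $O(\ell^2\log\log n+\log n)$. If $2/a<\beta+1/2$, both (6) and (7) therefore hold once $n$ exceeds a bound independent of $L$. Proposition 5 proves the first assertion.

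Conversely, suppose some schedule has this rate with burn-in $\exp(L^a)$. By (5), $\log\tau(\omega)=O(\omega^a)$. Proposition 8(a) then gives
$$S_\omega=O\big(\omega^{a(2\beta+1)-2}\big).$$
Fix $\delta>0$. Since $\sum_jj^{-1/2-\delta}\varepsilon_j<\infty$ and $S_\omega\to\infty$, Proposition 8(b) provides, for each large $\omega$, an index $j\in J$ with $t_j\ge j^{-1/2-\delta}$. For $\omega'=1/t_j>\omega$ it follows that
$$K_1S_{\omega'}\ge j\ge(\omega')^{2/(1+2\delta)}.$$
Hence $a(2\beta+1)\ge2+2/(1+2\delta)$. Letting $\delta\to0$ finishes the proof. ∎

**Remark 12.** The first inequality in (13) uses only $\xi_n\to0$. For a schedule with $\eta_n\asymp n^{r-1}$ and $\xi_n=O(1/n)$, as in [6], it gives
$$\tau(\omega)\ge\exp\big(c\,\omega^{1/(1-r)}\big)$$
for some $c>0$ and all large $\omega$. Algorithm 6 keeps the rate $n^{-r}$ and reduces this exponential burn-in to a polynomial one.

**Remark 13.** The squaring of the burn-in requires domains that are large compared with $D$. Suppose $C$ is bounded, and replace $D$ in (2) by $\operatorname{diam}C+\|\varrho(p)-p\|$. Take $\xi_n=(\log\bar n)^2/\bar n$ and $\eta_n=\bar n^r\xi_n$, with $n_0$ large. Regard $x_{\lceil n/2\rceil}$ as a new starting point and apply Proposition 5 with $m=1$, so that the term $\Phi(m)$ disappears. For every $a>\lambda$, conditions (6) and (7) then hold when $n\ge KL^a$. This gives the rate $n^{-r}$ with burn-in $L^a$.
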